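# Locally optimal designs for gamma models with any number of factors: an explicit design, an approximation scheme and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma models describe positive responses with a constant coefficient of variation. For first order predictors on a hypercube, locally optimal designs have been available only for few factors or for special parameter values. In this paper both the number of factors and the parameter point are arbitrary. An explicit design is shown to have D-efficiency above $3/4$ throughout the parameter space of the model with intercept. Without intercept the guarantee is $3\nu/(4\nu+3)$ for $\nu$ factors, and it is $1-O(1/\nu)$ for nonnegative parameters and fixed factor ranges. Next, a nearly complete class of designs with polynomially many generators is constructed. It yields designs of any prescribed D-, A- or E-efficiency below one in polynomial time. Finally, finding a locally D-optimal approximate design for the model without intercept is proved to be NP-hard, even if all parameters are positive and only the support is required.

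## 1. Introduction

Positive, skewed responses whose standard deviation is proportional to their mean are commonly described by gamma models (McCullagh and Nelder, 1989). Applications in forestry, medicine and psychology are reviewed by Idais and Schwabe (2019). The link function is often taken from the power family, which contains the canonical reciprocal link. All members of that family lead to the same design problem (Atkinson and Woods, 2015).

Since the information matrix depends on the parameters, designs are optimized locally. One factor was treated by Ford et al. (1992). Burridge and Sebastiani (1994) determined when the design that changes one factor at a time is D-optimal. Gaffke et al. (2019) showed that the vertices of the experimental region suffice as support points and solved the two-factor case. Idais and Schwabe (2019) studied predictors without intercept on $[a,b]^\nu$. They settled $\nu=2$ and part of $\nu=3$, characterized the optimality of one saturated design for general $\nu$, and pointed to the difficulty of the case $\nu>3$. Further analytic results again concern few factors or special supports (Tong et al., 2014; Idais, 2019, 2026; Idais and Schwabe, 2020).

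Numerical methods do not close this gap, because there are $2^\nu$ vertices. They work through all of them (Yang and Mandal, 2013), explore them without a guarantee (Harman et al., 2021), or rely on a quadratic maximization that is NP-hard in general (Pillai et al., 2024). The hardness results for optimal designs that we are aware of concern exact designs on arbitrary candidate sets (Welch, 1982; Bansal and Xu, 2026). They do not cover approximate designs for one standard model on a cube, which form a convex problem.

The present paper determines what can be achieved for arbitrary $\nu$ and arbitrary parameters. Section 2 introduces the model. Section 3 gives an explicit design whose efficiency guarantee does not deteriorate with $\nu$. Section 4 shows that every fixed efficiency below one can be reached in polynomial time. Section 5 shows that, without intercept, D-efficiency one cannot be reached in polynomial time unless P = NP. Examples are discussed in Section 6, and Section 7 concludes.

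## 2. Model, information and designs

We consider independent gamma-distributed responses with a common shape parameter. A fixed nonzero power of the mean at $x\in\mathcal X=[a,b]^\nu$, $\nu\ge2$, equals the linear predictor $\eta(x)=f^\top(x)\beta$. The regression function is one of

$$f(x)=(1,x^\top)^\top\quad(p=\nu+1),\qquad\qquad f(x)=x\quad(p=\nu,\ 0<a<b).$$

We assume $\eta>0$ on $\mathcal X$. Up to a constant factor, the information matrix of an approximate design $\xi$ is

$$M(\xi)=\sum_x\xi(x)\,\eta(x)^{-2}f(x)f^\top(x).$$

Inequalities between symmetric matrices refer to the Loewner ordering. We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones.

A *criterion* is a nonnegative, concave, positively homogeneous and isotonic function $\Phi$ of $M$ that is invariant under permutations of the factors. Examples are $\Phi_D=(\det M)^{1/p}$, $\Phi_A=p/\operatorname{tr}M^{-1}$, $\Phi_E=\lambda_{\min}(M)$ and the other concave matrix means (Pukelsheim, 1993). The efficiency of $\xi$ is $\Phi(M(\xi))/\max_{\xi'}\Phi(M(\xi'))$. It does not change when $\beta$ is multiplied by a positive number.

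**Remark 1** (Gaffke et al., 2019). Let $x=\sum_j\alpha_jx_j$ be a convex combination of vertices. Then $f(x)/\eta(x)$ is the convex combination of the vectors $f(x_j)/\eta(x_j)$ with coefficients $\alpha_j\eta(x_j)/\eta(x)$. By Jensen's inequality, moving the weight of $x$ to the $x_j$ in these proportions does not decrease $M$. We therefore consider designs on the vertices.

Let $\psi(x)=\eta(x)^{-2}f^\top(x)M^{-1}(\xi)f(x)$ be the sensitivity function, and let $\xi^*$ be D-optimal on the vertices. The arithmetic-geometric mean inequality for the eigenvalues of $M^{-1}(\xi)M(\xi^*)$ gives the bound of Atwood (1969),

$$\operatorname{Eff}_D(\xi)\ge p\Big/\max_{x\in\{a,b\}^\nu}\psi(x).\tag{2.1}$$

We code a vertex by $z\in\{0,1\}^\nu$, where $x_i=a+(b-a)z_i$ if $\beta_i\ge0$ and $x_i=b-(b-a)z_i$ if $\beta_i<0$. With $\eta_0=\min_{\mathcal X}\eta$,

$$\eta=\eta_0(1+\gamma^\top z),\qquad \gamma_i=(b-a)|\beta_i|/\eta_0 .$$

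Except in Section 5 we scale $\beta$ so that $\eta_0=1$.

For a nonzero, nonnegative measure $P$ on the vertices put $N(P)=\int ff^\top dP$ and $C(P)=\int\eta^2dP$, and define the design $\xi_P(z)=\eta(z)^2P(z)/C(P)$. Every design on the vertices has this form, and

$$M(\xi_P)=N(P)/C(P).\tag{2.2}$$

Thus $M(\xi_P)$ depends only on the moments of $P$ up to order two. This property of the gamma model underlies all our results.

**Remark 2** (Koller and Megiddo, 1994). Let $P$ be a probability measure whose conditional moments up to order two, given $z_1,\dots,z_i$, can be computed in polynomial time for every $i$. Then a measure with the same moments and at most $1+\nu(\nu+1)/2$ support points can be found in polynomial time. Indeed, suppose that the moments are matched by a mixture of that many conditional distributions given $z_1,\dots,z_i$. Split each of them according to $z_{i+1}$, and pass to a basic feasible solution of the linear moment equations. This restores the bound, and after $\nu$ steps the components are point masses.

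## 3. First order gamma model: an explicit design

Write $t_+=\max\{t,0\}$. For $0\le m<1$ and $s>0$ define

$$y_i=2(1+m)\gamma_i+(\gamma_i-m)_+^2,\qquad o_i=\sqrt{1+s^2y_i^2/4}-sy_i/2,\qquad q_i=\frac{o_i}{1+o_i}.$$

Whatever the number of factors, only the two scalars $m$ and $s$ have to be determined. We choose them to solve

$$s(1-m^2)=1+\sum_io_i,\qquad m=\sum_i\gamma_iq_i.\tag{3.1}$$

**Theorem 3.1.** *Consider the first order model on $[a,b]^\nu$, with or without intercept, at any parameter point. Equations (3.1) have a solution. For every solution, the design with weights*

$$\xi^\circ(z)\ \propto\ (1+\gamma^\top z)^2\prod_iq_i^{z_i}(1-q_i)^{1-z_i}$$

*satisfies*

$$\operatorname{Eff}_D(\xi^\circ)\ge\frac{p}{\nu+1+\Delta},\qquad \Delta=\sum_{i:\gamma_i>0}\min\Big\{\frac{\gamma_i}2,\frac13,\frac2{\gamma_i}\Big\}.$$

*In particular, the efficiency exceeds $3/4$ with intercept and is at least $3\nu/(4\nu+3)$ without intercept.*

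*Proof.* Note that $0<o_i\le1$ and $o_i^{-1}-o_i=sy_i$. For fixed $m$, the right side of the first equation in (3.1) is bounded and nonincreasing in $s$. Hence that equation has a unique solution $s(m)$, which is continuous in $m$ and tends to infinity as $m\to1$. Moreover $0\le\gamma_iq_i\le1/(2s)$. So $\sum_i\gamma_iq_i-m$ is nonnegative at $m=0$ and negative near $m=1$, and a solution exists.

Let $P$ be the product of the Bernoulli distributions with means $q_i$ and variances $\sigma_i^2=q_i(1-q_i)$. Then $\xi^\circ=\xi_P$. In the model with intercept,

$$f^\top N(P)^{-1}f=1+\sum_i\frac{(z_i-q_i)^2}{\sigma_i^2}=1+\sum_io_i+\sum_i(o_i^{-1}-o_i)z_i=s\Big(1-m^2+\sum_iy_iz_i\Big).\tag{3.2}$$

The left side equals $\max_c(c^\top f)^2/c^\top N(P)c$, so it can only decrease when the intercept is removed. With $t=\gamma^\top z$ we have $\sum_i(\gamma_i-m)_+^2z_i\le(t-m)^2$. Therefore (3.2) is at most

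$$s\big(1-m^2+2(1+m)t+(t-m)^2\big)=s(1+t)^2 .$$

By (2.2), in both models $\psi\le sC(P)$ on the vertices, where $C(P)=(1+m)^2+\sum_i\gamma_i^2\sigma_i^2$.

Integrating (3.2) with respect to $P$ gives

$$\nu+1=s(1+m)^2+s\sum_iq_i(\gamma_i-m)_+^2 .$$

Since $q_i\ge\sigma_i^2$ and $sy_i\sigma_i^2=1-2q_i\le1$, we obtain

$$sC(P)-(\nu+1)\le\sum_{i:\gamma_i>0}\frac{\gamma_i^2-(\gamma_i-m)_+^2}{y_i}.$$

Each summand is at most $\gamma_i/2$ because $y_i\ge2\gamma_i$. If $\gamma_i\le m$, the summand equals $\gamma_i/(2+2m)\le1/4$, which is below both $1/3$ and $2/\gamma_i$. If $\gamma_i>m$, it equals $(2m\gamma_i-m^2)/(\gamma_i^2+2\gamma_i+m^2)$. This is at most $2/\gamma_i$, and it is at most $1/3$ because $(\gamma_i-2m)^2+2\gamma_i(1-m)\ge0$. Hence $\psi\le\nu+1+\Delta$, and (2.1) completes the proof. ∎

By Remark 2, the information matrix of $\xi^\circ$ can be realized on $O(\nu^2)$ vertices.

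## 4. A nearly complete class of designs

The essentially complete class in Remark 1 has $2^\nu$ generators. We now show that polynomially many suffice if a small loss is accepted. The grouping of the effects follows the rounding technique used for scheduling problems (Hochbaum and Shmoys, 1987).

Fix $0<\delta<1/8$. Call factor $i$ *strong* if $\gamma_i>1/\delta$, and put $\tilde\gamma_i=\gamma_i$ in that case. Put $\tilde\gamma_i=0$ if $\gamma_i\le\delta/\nu$. Otherwise let $\tilde\gamma_i$ be the largest number $(\delta/\nu)(1+\delta)^j$, $j=0,1,\dots$, not exceeding $\gamma_i$. Then $\tilde\eta(z)=1+\tilde\gamma^\top z$ satisfies

$$\tilde\eta\le\eta\le(1+\delta)\tilde\eta.\tag{4.1}$$

Divide the factors that are not strong into blocks according to the value of $\tilde\gamma_i$ and to whether $\beta_i<0$. The number of blocks is

$$K\le4+2\log(\nu/\delta^2)/\log(1+\delta).$$

Let block $k$ have size $n_k$ and common value $t_k$ of $\tilde\gamma_i$. With $1/0=\infty$, define

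$$n_k'=\min\{n_k,1/t_k\},\qquad h_k=\max\{1,\lfloor\delta n_k'\rfloor\},\qquad \bar r_k=\min\{n_k,\lfloor2n_k'/\delta\rfloor\}.$$

Let $R_k$ consist of $\bar r_k$ and the multiples of $h_k$ in $[0,\bar r_k]$. Since $h_k\ge\delta n_k'/2$, we have $|R_k|\le2+4/\delta^2$.

For $r=(r_1,\dots,r_K)$ let $P_r$ be the uniform distribution on the vertices $z$ that have $r_k$ ones in block $k$ and zeros at all strong factors. Let $\mathcal C_\delta$ be the convex hull of the designs $\xi_{P_r}$, $r\in R_1\times\dots\times R_K$, and of the one-point designs at $z=e_i$ for the strong factors $i$. The number of generators is at most

$$\nu+(2+4/\delta^2)^K=(\nu/\delta)^{O(\delta^{-1}\log(1/\delta))}.$$

**Theorem 4.1.** *Consider the first order model on $[a,b]^\nu$, with or without intercept, at any parameter point. For every design $\xi$ there is a design $\xi'\in\mathcal C_\delta$ such that*

$$\Phi(M(\xi'))\ge(1-8\delta)\,\Phi(M(\xi))\quad\text{for all criteria }\Phi .$$

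*Proof.* Write $\xi=\xi_P$ and $\tilde C(P)=\int\tilde\eta^2dP$. We modify $P$ in three steps.

(i) *Splitting.* Consider a vertex $z\ne0$. Make each strong factor with $z_i=1$ a group of its own. Collect the other factors with $z_i=1$ successively into groups, closing a group as soon as its sum of $\tilde\gamma_i$ exceeds $1/\delta$. These latter sums are at most $2/\delta$.

Let $z^1,\dots,z^l$ be the indicator vectors of all the groups. All but at most one have $\tilde\gamma^\top z^j>1/\delta$, so $l-1\le\delta\tilde\eta(z)$. Hence

$$E:=\sum_j\tilde\eta(z^j)+l-1=\tilde\eta(z)+2(l-1)\le(1+2\delta)\tilde\eta(z).$$

Since $f$ is affine in $z$, we have $f(z)=\sum_jf(z^j)-(l-1)f(0)$. The Cauchy-Schwarz inequality gives

$$f(z)f^\top(z)\le E\Big(\sum_j\frac{f(z^j)f^\top(z^j)}{\tilde\eta(z^j)}+(l-1)f(0)f^\top(0)\Big).$$

Replace each unit of mass at $z$ by the masses $E/\tilde\eta(z^j)$ at $z^j$ and $E(l-1)$ at $0$. Their contribution to $\tilde C$ is $E^2$. So $N$ does not decrease, and $\tilde C$ grows by a factor of at most $(1+2\delta)^2$.

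(ii) *Symmetrization.* Average the measure over all permutations within the blocks. This leaves $\tilde C$ unchanged and, by concavity and invariance, does not decrease $\Phi(N)$. The result is a nonnegative combination of point masses at the strong $e_i$ and of measures $P_r$ with $t_kr_k\le2/\delta$, hence with $r_k\le\bar r_k$.

(iii) *Rounding.* Replace each $P_r$ by the expectation of $P_{r'}$, where the $r_k'$ are independent and defined as follows. If $r_k\in R_k$, then $r'_k=r_k$. Otherwise $r_k'$ has mean $r_k$ and takes as values the two neighbours $r_k^-<r_k<r_k^+$ in $R_k$.

In the latter case $h_k\ge2$, so $r_k^+-r_k^-\le\delta n_k'$. The variance of $r_k'$ is $\tau_k=(r_k-r_k^-)(r_k^+-r_k)$. Since $uv/(u+v)$ increases in $u$ and in $v$,

$$\tau_k\le\delta n_k'\,\frac{r_k(n_k-r_k)}{n_k}.$$

Thus $\tau_k\le\delta r_k(n_k-r_k)$ and $t_k^2\tau_k\le\delta t_kr_k$. By the second inequality, $\tilde C$ grows by a factor of at most $1+\delta$.

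For an affine function $g$ of $z$, the variance formula for sampling without replacement gives

$$\int g^2dP_r=\bar g(r)^2+\sum_ks_k\,r_k(n_k-r_k),$$

where $\bar g$ is affine in $r$ and the constants $s_k\ge0$ do not depend on $r$. Rounding does not decrease the expectation of the first term, and it decreases that of $r_k(n_k-r_k)$ by $\tau_k$. So the new matrix $N$ is at least $1-\delta$ times the old one.

The final measure defines a design $\xi'\in\mathcal C_\delta$. By (2.2) and (4.1), the criterion has been multiplied by at least $(1-\delta)(1+2\delta)^{-2}(1+\delta)^{-3}\ge1-8\delta$. ∎

**Corollary 4.1.** *Fix a rational $\varepsilon\in(0,1)$. For rational $a,b,\beta$ and each of the D-, A- and E-criteria, a design with efficiency at least $1-\varepsilon$ can be computed in time polynomial in $\nu$ and the length of the input.*

*Proof.* Take $\delta=\varepsilon/16$. The number $G$ of generators of $\mathcal C_\delta$ is polynomial in $\nu$, and their information matrices are rational and explicit by (2.2). Requiring each generator to have weight at least $\varepsilon/(4G)$ retains a fraction $1-\varepsilon/4$ of the optimum over $\mathcal C_\delta$. Under this requirement the information matrices are nonsingular, with eigenvalues whose logarithms are polynomially bounded. The ellipsoid method (Grötschel et al., 1988) then maximizes the concave criterion to relative accuracy $\varepsilon/4$ in polynomial time. Finally, Remark 2 replaces each $P_r$ by a measure on $O(\nu^2)$ vertices. ∎

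## 5. Gamma model without intercept

In this section $f(x)=x$ and all $\beta_i\ge0$, so that $x_i=a+(b-a)z_i$. We first derive an analytic upper bound for the determinant. We then show that deciding whether it is attained encodes an NP-complete problem.

Put

$$w_i=1+\sqrt{1+\beta_i^2},\qquad W=\sum_iw_i,\qquad B=\sum_i\beta_i .$$

As $\beta$ is rescaled, $B/W$ takes every value in $(0,1)$, so we can arrange that $B/W=(b-a)/(b+a)$. Rescaling the experimental region does not change the information matrices (Idais and Schwabe, 2019). We may therefore assume

$$a+b=W,\qquad b-a=B.\tag{5.1}$$

Let $\pi_i=(1-\beta_i/w_i)/2$. From $\beta_i^2=w_i(w_i-2)$ we get $\pi_i(1-\pi_i)=1/(2w_i)$. Let $P^\pi$ be the product of the Bernoulli distributions with means $\pi_i$. With $D=\operatorname{diag}(w_i)$ and $\delta_z$ the unit mass at $z$, define

$$h(z)=w^\top z-a,\qquad \mu=P^\pi-\frac{\delta_0}{2a}-\frac{\delta_{\mathbf 1}}{2b},\qquad A=\beta\beta^\top+2(\nu-1)\Big(D-\frac W{4ab}ww^\top\Big).$$

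Note that $\mu$ is a signed measure.

**Theorem 5.1.** *Under (5.1) the matrix $A$ is positive definite. Let $M^*=(\nu A)^{-1}$.*

(i) *Every design satisfies*

$$\det M(\xi)\le\det M^*=\frac{4ab}{(b-a)^2(2\nu)^\nu(\nu-1)^{\nu-1}\prod_iw_i}.$$

(ii) *We have $\int xx^\top d\mu=\nu(\nu-1)B^2M^*$, and $\int hg\,d\mu=0$ for every affine function $g$.*

(iii) *If a nonnegative measure $P$ on the vertices has the same moments up to order two as $\mu$, then $M(\xi_P)=M^*$ and $\xi_P$ is locally D-optimal.*

*Proof.* We have $\beta^\top D^{-1}\beta=W-2\nu$, $\beta^\top D^{-1}w=B$, $w^\top D^{-1}w=W$ and $W^2-B^2=4ab$. The determinant formula for a modification of rank two gives

$$\det A=\big(2(\nu-1)\big)^\nu\prod_iw_i\cdot\frac{B^2}{4ab(\nu-1)}>0 .$$

Since $A$ is positive definite on the hyperplane $w^\perp$, it is positive definite.

(i) At a vertex, $x_i^2=Wx_i-ab$ and $w^\top x-2ab=Bh$. As in the usual proof of the Kantorovich inequality, this yields

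$$x^\top Ax=\eta(x)^2-\frac{(\nu-1)WB^2}{2ab}\,h(z)^2.\tag{5.2}$$

Hence $\operatorname{tr}(AM(\xi))\le1$ for designs on the vertices, and so $\det(AM(\xi))\le\nu^{-\nu}$.

(ii) Under $P^\pi$ the function $h$ has mean $(W-B)/2-a=0$ and covariance $1/2$ with each $z_i$. As $h(0)=-a$ and $h(\mathbf 1)=b$, it follows that $\int h\,d\mu=\int hz_i\,d\mu=0$.

Under $P^\pi$ the vector $x$ has mean $\bar x=(W\mathbf 1-BD^{-1}\beta)/2$ and covariance matrix $B^2D^{-1}/2$. Thus

$$N:=\int xx^\top d\mu=\tfrac12B^2D^{-1}+\bar x\bar x^\top-\tfrac12W\mathbf 1\mathbf 1^\top .$$

Using $w^\top\bar x=2ab$ and $\beta^\top\bar x=\nu B$, we find

$$N\beta=(\nu-1)B\bar x,\qquad Nw=2ab(\bar x-\mathbf 1),\qquad 2ND=B^2I+W(\bar x-\mathbf 1)w^\top-B\bar x\beta^\top .$$

Substitution gives $NA=(\nu-1)B^2I$.

(iii) Here $N(P)=N$ and $C(P)=\beta^\top N\beta=\nu(\nu-1)B^2$. Apply (2.2). ∎

**Remark 3.** For three equal parameters on $[1,2]^3$, the normalization gives $w_i=9/4$ and $\pi_i=1/3$. The measure with mass $2/9$ at each $z=e_i$ has the moments of $\mu$. This recovers the optimal design on $(2,1,1)$, $(1,2,1)$, $(1,1,2)$ found by Idais and Schwabe (2019).

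By (5.2), a design on the vertices can attain the bound only if its support solves the subset sum equation $w^\top z=a$. This suggests a reduction. The obstacle is that one solution does not suffice, since the design needs enough solutions to reproduce a full matrix of moments. We construct instances in which easily found solutions account for all the moments except one, and the remaining moment forces a hard solution into the support.

**Theorem 5.2.** *Fix $\alpha>0$. Consider the model without intercept on $[a,b]^\nu$, where the input consists of rational numbers $0<a<b$ and $\beta_1,\dots,\beta_\nu>0$. Each of the following tasks is NP-hard:*

(i) *to list the support points of a design with D-efficiency at least $1-2^{-\nu^\alpha}$, and in particular those of a locally D-optimal design;*

(ii) *to compute $\max_\xi\Phi_D(M(\xi))$ with relative error at most $2^{-\nu^\alpha}$.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). Given triples $T_1,\dots,T_J\subset\{1,\dots,3m\}$ with $m\ge2$, it asks whether some of them partition the ground set.

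*Step 1: integer sizes.* We use the standard encoding in base $m+1$. Put

$$\Xi=(m+1)^{3m},\qquad c_j=\Xi+\sum_{e\in T_j}(m+1)^{e-1}\quad(j\le J),\qquad R=m\Xi+\sum_{e=1}^{3m}(m+1)^{e-1}.$$

Let $U=2^\ell$ satisfy $R<U\le2R$, and let $k=J+\ell+1$. Add the sizes $c_{J+t}=U+2^{t-1}$ for $1\le t\le\ell$, and $c_k=U$. All entries of $c=(c_1,\dots,c_k)^\top$ lie in $[U/k,2U]$. We may assume that $k$ exceeds any fixed constant.

A nonnegative integer solution of $c^\top u=R$ cannot use the added sizes. It uses at most $m$ of the others, so no carries occur in base $m+1$. The solutions are therefore exactly the indicator vectors of the exact covers.

The added sizes provide short integer vectors in $c^\perp$. Put $d_t=e_{J+t}-e_k$ for $t\le\ell$ and $d_{\ell+1}=e_k$, so that $c^\top d_t=2^{t-1}$. For $j\le J$ write $c_j=\sum_{t\le\ell}\epsilon_{jt}2^{t-1}$ in binary. Denote by $v_1,\dots,v_{k-1}$ the vectors

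$$2d_t-d_{t+1}\quad(t\le\ell),\qquad e_j-\sum_t\epsilon_{jt}d_t\quad(j\le J).$$

They lie in $c^\perp$ and have Euclidean norm at most $2k$. Together with $d_1$ they span $\mathbb R^k$, so they form a basis of $c^\perp$.

*Step 2: the design problem.* Put $c_0=k^{10}U$, $\Theta=2c_0+R<3c_0$ and $\zeta=k^{-60}$. Define $\lambda_0$ and $L=\lambda_1=\dots=\lambda_k$ by the linear equations

$$\sum_{j=0}^k\lambda_jc_j=\Theta,\qquad\sum_{j=0}^k\lambda_jc_j^2=(1+\zeta)c_0^2.$$

With $\rho=L\|c\|^2/c_0^2$, their solution is

$$L=\frac{(1-\zeta)c_0+R}{\mathbf 1^\top c-\|c\|^2/c_0},\qquad\lambda_0=1+\zeta-\rho .$$

From $U\le\mathbf 1^\top c\le2kU$ and $U^2\le\|c\|^2\le2U\,\mathbf 1^\top c$ we get

$$k^9/3\le L\le2k^{10},\qquad k^{-11}/3\le\rho\le8k^{-9}.\tag{5.3}$$

Let $n=k^{\max\{100,\lceil2/\alpha\rceil\}}$. For $0\le j\le k$ create a block of $n_j=\lceil n\lambda_jc_j/\Theta\rceil$ factors. Then $n_j\ge n/(9k^2)$, and the total number $\nu$ of factors lies in $[n,n+k+1]$.

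For a number $a\in[\nu/2,\nu]$ and a factor $i$ in block $j$ put

$$w_i=ac_j/\Theta,\qquad\beta_i=\sqrt{w_i(w_i-2)} .$$

Here $w_i\ge n/(6k^{11})$, so $\pi_i\le1/w_i=O(k^{-89})$. We determine $a$ from

$$2a=W-B=\sum_i(1-\pi_i)^{-1}.$$

The right side decreases in $a$ and lies in $(\nu,2\nu)$, so there is exactly one solution. With $b=W-a$, condition (5.1) holds. The ratio $b/a=\Theta^{-1}\sum_jn_jc_j-1$ is rational.

For a vertex $z$ let $u_j$ be the number of ones in block $j$. Write $r=u_0$ and $u=(u_1,\dots,u_k)^\top$. Then

$$h=\frac a\Theta\,(c_0r+c^\top u-\Theta).\tag{5.4}$$

Call a vertex *decisive* if $h=0$ and $r\ge2$. Since $\Theta<3c_0$, this means $r=2$ and $c^\top u=R$. A decisive vertex thus exhibits an exact cover.

*Step 3: the moments of $\mu$.* The following relations hold up to factors $1+O(k^{-89})$, where $i$ belongs to block $j$:

$$2a\approx n,\qquad n_j\approx\frac{n\lambda_jc_j}\Theta,\qquad\pi_i\approx\frac\Theta{nc_j},\qquad2b\approx\frac{(1+\zeta)n^2c_0^2}{\Theta^2}.$$

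Under $P^\pi$ the counts are independent binomial variables, and at $z=\mathbf 1$ they equal $n_j$. Hence, up to additive errors $O(k^{-69})$, for $0\le j,l\le k$,

$$\int d\mu=1,\qquad\int u_j\,d\mu=\lambda_j,\qquad\int u_ju_l\,d\mu=\lambda_j\lambda_l+\lambda_j1_{\{j=l\}}-\frac{\lambda_jc_j\lambda_lc_l}{(1+\zeta)c_0^2}.\tag{5.5}$$

In particular,

$$\omega_2:=\frac12\int r(r-1)\,d\mu=\frac{\lambda_0^2\zeta}{2(1+\zeta)}+O(k^{-69})\in[\zeta/4,\zeta].\tag{5.6}$$

*Step 4: if an exact cover exists, the bound of Theorem 5.1 is attained.* It suffices to find a nonnegative measure on the feasible counts $(r,u)$ with the same moments up to order two as $\mu$. Indeed, $\mu$ is invariant under permutations within the blocks. Spreading the mass of each count vector uniformly over its vertices then gives the measure required in Theorem 5.1(iii).

Let $u^*$ be the indicator vector of a cover. Subtract the mass $\omega_2$ at $(2,u^*)$ from the signed distribution of the counts under $\mu$, and call the result $\mu'$. By (5.6), (5.4) and Theorem 5.1(ii),

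$$\int r(r-1)\,d\mu'=0,\qquad\int(c_0r+c^\top u-\Theta)\,g\,d\mu'=0\quad\text{for affine }g.\tag{5.7}$$

With $\chi_0=1-r$ and $\chi_1=r$, define for $t=0,1$

$$\omega_t=\int\chi_t\,d\mu',\qquad\bar u_t=\frac1{\omega_t}\int\chi_t\,u\,d\mu',\qquad S=\int uu^\top d\mu'-\sum_{t=0}^1\omega_t\bar u_t\bar u_t^\top .$$

By (5.5) and (5.6), $\omega_0=\rho+O(k^{-60})$ and $\omega_1=1-\rho+O(k^{-60})$. Both are positive by (5.3). Likewise, with entrywise errors $O(k^{-50})$,

$$\int u\,d\mu'=L\mathbf 1,\qquad\int ru\,d\mu'=(1-\rho)L\Big(\mathbf 1-\frac c{c_0}\Big),\qquad\int uu^\top d\mu'=L^2\mathbf 1\mathbf 1^\top+LI-\frac{L^2}{c_0^2}cc^\top .$$

Using (5.3) again we obtain, with entrywise errors $O(k^{-29})$,

$$\bar u_0=L\mathbf 1+\frac{(1-\rho)c_0}{\|c\|^2}\,c,\qquad\bar u_1=L\mathbf 1-\frac L{c_0}\,c,\qquad S=L\Big(I-\frac{cc^\top}{\|c\|^2}\Big).$$

So the entries of $\bar u_0$ and $\bar u_1$ lie in $[2L/3,5k^{10}]$. In addition, (5.7) gives the exact identities

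$$c^\top\bar u_t=\Theta-tc_0,\qquad Sc=0 .$$

Consider the matrix

$$S'=\frac S{\omega_0+\omega_1}-\frac14\sum_lv_lv_l^\top .$$

The subtracted term has norm at most $k^3=o(L)$. Hence $S'c=0$ and $0\le S'\le2LI$.

For $t=0,1$ let $Y=\bar u_t\pm\sqrt k\,S'^{1/2}e_j$, with the sign and the index $j$ chosen uniformly and independently. This random vector has mean $\bar u_t$ and covariance matrix $S'$. It satisfies $c^\top Y=\Theta-tc_0$, so it can be written as

$$Y=(\Theta-tc_0)\,d_1+\sum_lY_lv_l .$$

Given $Y$, round the coefficients $Y_l$ independently with the quadratic B-spline weights. That is, if $Y_l=i+\theta$ with $i\in\mathbb Z$ and $|\theta|\le1/2$, choose $i$ with probability $3/4-\theta^2$ and $i\pm1$ with probability $(1/2\pm\theta)^2/2$. The rounding error has mean $0$, variance exactly $1/4$, and modulus at most $3/2$.

The result is an integer vector $\hat Y^{(t)}$ with mean $\bar u_t$ and covariance matrix $S/(\omega_0+\omega_1)$. Its distance from $\bar u_t$ is at most $\sqrt{2kL}+3k^2<L/2$. Its $j$th entry therefore lies in $[0,n_j]$.

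Give mass $\omega_t$ to the distribution of $(t,\hat Y^{(t)})$ for $t=0,1$. By construction and the first equation in (5.7), this measure has the same integrals of $1$, $r$, $r^2$, $u$, $ru$ and $uu^\top$ as $\mu'$. Adding back the mass $\omega_2$ at $(2,u^*)$ gives the required measure.

*Step 5: every design $\xi$ on the vertices with $\Phi_D(M(\xi))\ge(1-2^{-5k})\Phi_D(M^*)$ has a decisive support point.* Put $\varepsilon=2^{-5k}$, and let $\kappa_1,\dots,\kappa_\nu$ be the eigenvalues of $(M^*)^{-1}M(\xi)$. By (5.2) their sum is at most $\nu$. Hence

$$\sum_i(\sqrt{\kappa_i}-1)^2\le\sum_i(\kappa_i-1-\log\kappa_i)\le-\nu\log(1-\varepsilon)\le2\nu\varepsilon .$$

The numbers $\nu,a,b,B,W,w_i,\beta_i$ all lie between $1$ and $k^{O(1)}$, and so $\|M^*\|\le k^{O(1)}$ by Theorem 5.1(ii). It follows that

$$\|M(\xi)-M^*\|\le k^{O(1)}2^{-5k/2}.\tag{5.8}$$

Define the linear forms

$$s(x)=\frac{w^\top x}{2ab},\qquad\hat r(x)=\frac1B\sum_{i\text{ in block }0}\big(x_i-a\,s(x)\big).$$

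On the vertices, $s=1+Bh/(2ab)$ and $\hat r=r-n_0h/(2b)$. By (5.2) there is also a quadratic form $Q(x)$, with coefficients bounded by $k^{O(1)}$, that equals $h^2$ on the vertices. Define the symmetric matrix $F$ by

$$x^\top Fx=\hat r(\hat r-s)-\Lambda Q,\qquad\Lambda=\Theta^2\max_{\{a,b\}^\nu}|\hat r(\hat r-s)| .$$

Since $\Theta\le3k^{10}2^k$, we have $\|F\|\le k^{O(1)}4^k$.

At a vertex with $h\ne0$, (5.4) gives $|h|\ge1/\Theta$ and hence $x^\top Fx\le0$. At a vertex with $h=0$ we have $x^\top Fx=r(r-1)$. Thus $x^\top Fx$ is positive only at decisive vertices.

On the vertices, $x^\top Fx-r(r-1)$ is the product of $h$ and an affine function. So Theorem 5.1(ii) and (5.6) give

$$\operatorname{tr}(FM^*)=\frac{2\omega_2}{\nu(\nu-1)B^2}\ge k^{-O(1)} .$$

By (5.8), $\operatorname{tr}(FM(\xi))$ differs from this by at most $k^{O(1)}2^{-k/2}$. Therefore $\sum_x\xi(x)\,x^\top Fx/\eta(x)^2>0$, and some support point is decisive.

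*Step 6: rational input.* Rescale the region to $[1,b/a]^\nu$. By bisection for $a$, compute a rational vector $\hat\beta$ that agrees with $\beta$ up to relative errors $2^{-k^2}$. This takes polynomial time. As all parameters are positive, replacing $\beta$ by $\hat\beta$ changes $\eta$, and hence every value $\Phi_D(M(\xi))$, by a factor $1+O(2^{-k^2})$. Note also that $\nu^\alpha\ge k^2$.

Suppose that task (i) is solved for $\hat\beta$. Write each listed point as a convex combination of at most $\nu+1$ vertices, which is done by sorting its coordinates. If an exact cover exists, Remark 1 and Steps 4 and 5 show that one of these vertices is decisive. Otherwise no vertex is decisive. Inspecting the vertices thus decides the instance.

For task (ii), the optimal value at $\beta$ equals $\Phi_D(M^*)$ if a cover exists, and is below $(1-2^{-5k})\Phi_D(M^*)$ otherwise. The formula in Theorem 5.1(i) gives $\Phi_D(M^*)$ to the required accuracy in polynomial time, so the two cases can be distinguished. ∎

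**Remark 4.** By Carathéodory's theorem there is always an optimal design on at most $1+\nu(\nu+1)/2$ vertices. The hardness in Theorem 5.2(i) is therefore caused neither by the size of the answer nor by irrational weights.

## 6. Design efficiency

We illustrate Theorem 3.1 and compare $\xi^\circ$ with the two standard designs for many factors.

**Example 1.** Consider the model with intercept, with determinants taken in the coordinates $z$. The design $\xi_1$ with equal weights at $0,e_1,\dots,e_\nu$ is locally D-optimal when $\gamma_i\gamma_j\ge1$ for all $i\ne j$ (Burridge and Sebastiani, 1994). The full factorial design $\xi_2$ is optimal at $\gamma=0$. Neither has a guarantee that is uniform in $\nu$.

At $\gamma=0$ their determinants are $(\nu+1)^{-\nu-1}$ and $4^{-\nu}$, so $\operatorname{Eff}_D(\xi_1)\le4/(\nu+1)$. At $\gamma=2\cdot\mathbf 1$ we have $\det M(\xi_1)=(\nu+1)^{-\nu-1}9^{-\nu}$. With $r$ binomial$(\nu,1/2)$, the diagonal entries of $M(\xi_2)$ are at most

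$$\mathrm E(1+2r)^{-2}\le2\,\mathrm E\big[(r+1)(r+2)\big]^{-1}\le8(\nu+1)^{-2}.$$

Hadamard's inequality gives $\operatorname{Eff}_D(\xi_2)\le72/(\nu+1)$.

The point $\gamma=2\cdot\mathbf 1$ also shows that the constant $3/4$ is best possible for designs $\xi_P$ with a product measure $P$. With $V=\sum_iq_i(1-q_i)$ we have

$$C(P)\ge(1+2V)^2+4V\ge\max\{1,12V\},\qquad\det N(P)\le(V/\nu)^\nu .$$

Hence $\det M(\xi_P)\le(12\nu)^{-\nu}$, and comparison with $\xi_1$ bounds the efficiency by $3/4+o(1)$.

**Example 2.** Consider the model without intercept and with nonnegative parameters. Then $\sum_i\gamma_i=(b-a)/a$, and Theorem 3.1 gives

$$\operatorname{Eff}_D(\xi^\circ)\ge\frac{\nu}{\nu+(a+b)/(2a)} .$$

For fixed $a$ and $b$ the explicit design is thus asymptotically optimal, uniformly in these parameters. The table lists the guaranteed efficiencies without intercept, rounded down.

| $\nu$ | 10 | 20 | 50 | 100 |
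|---|---|---|---|---|
| any hypercube, any $\beta$ | 0.697 | 0.722 | 0.738 | 0.744 |
| $[1,2]^\nu$, all $\beta_i\ge0$ | 0.869 | 0.930 | 0.970 | 0.985 |

## 7. Conclusion

For first order gamma models on a hypercube, the information matrix is determined by the first two moments of a reweighted design. This led to an explicit design with a uniform efficiency guarantee, and to polynomial-time constructions of any fixed D-, A- or E-efficiency below one. Without intercept, exact D-optimality is NP-hard. Unless P = NP, the analytic solutions known for two and three factors therefore have no extension to all $\nu$ whose support can be evaluated in polynomial time.

Several questions remain open. Our reduction lets $b/a$ grow with $\nu$ and uses the absence of the intercept. It does not settle the exact problem on $[1,2]^\nu$ or in the model with intercept. The exponent in Corollary 4.1 grows quickly as $\varepsilon$ decreases, and we do not know whether a running time polynomial in both $\nu$ and $1/\varepsilon$ is possible. Models with interactions among many factors also remain to be studied.
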